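# A short proof of the lifetime valuation theorem for storage selling imbalance market call options

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moriarty and Palczewski valued a battery which repeatedly buys energy and sells physically covered call options to a power system operator. In their model the price is a regular one-dimensional diffusion with inaccessible boundaries, capacity is multiplied by a factor $A\in(0,1)$ in each cycle, and the contract satisfies two sustainability conditions. Under these assumptions we give a short proof of their main theorems, treating one option and an infinite sequence of options together. The proof rests on one identity, which writes the normalised payoff of a cycle as a weighted average of its continuation value and an explicit function. When the value is finite, this identity yields the fixed point, exponential convergence to it and the purchase threshold, where one exists. It also gives an explicit test separating the two lifetime regimes.

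## 1 Introduction

A battery can supply balancing reserve only after it has been charged, and each cycle uses up part of its life. Its operator must therefore decide at what price to recharge. Moriarty and Palczewski (2016), abbreviated MP below, study this decision for the following contract. The battery operator buys a unit of energy at the market price $X$ and sells a call option for a premium $p\ge0$. As soon as $X\ge x^*$, the system operator takes the energy and pays $K\ge0$. The cycle may then start again with reduced capacity.

### 1.1 Objectives

We reprove the main results of MP under their sustainability conditions, which are recalled in Section 2.2. There are two groups of results.

- **The single option problem** (MP, Theorem 3.1 and Corollary 3.3): the division into three cases, continuity of a finite value function, and the highest optimal purchase price when there is one.
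- **The lifetime problem** (MP, Theorems 3.11 and 3.13, Corollary 3.10 and Lemma 3.14): the division into two regimes and, when the value is finite, its continuity, its formula, the fixed point property, exponential convergence and the optimal purchase rule when there is one.

Numbering and comparisons refer to the arXiv text of MP.

Throughout, an optimal stopping time is one which attains a *finite* value. MP's statement that no stopping time is optimal when the value is infinite has to be read with this convention, as Appendix A shows.

### 1.2 Methodology

MP introduce a class of admissible continuation values and solve the associated stopping problem in four cases. They obtain a fixed point by monotone convergence and revisit the four cases to identify the regimes. Separate arguments exclude purchase at $x^*$ and establish contraction in a seminorm. Continuity is imported from the concave majorant theory of Dayanik and Karatzas (2003). Their formula for the value at $x^*$, the maximum of an explicit function $y$, is deduced from all of this.

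We begin with the number $\sup y$ and compare each iterate with it through the weighted average (7). The resulting inequality (9) identifies the fixed point, proves convergence and places the threshold strictly below $x^*$. The regimes are read off from the same average. Continuity follows from two hitting time inequalities. Apart from the strong Markov property, the proofs of the theorems use only the classical formula (1) from diffusion theory.

Several ingredients are known. Dividing a payoff by a fundamental solution is the method of Beibel and Lerche (2000), which MP also use. Lemma 2.1 collects standard consequences of it (compare Matomäki 2015, Theorem 3.2 and Corollary 3.6), together with the classical continuity argument for excessive functions. We prove the lemma in full. The function $y$ is MP's, and similar renewal ratios occur in optimal harvesting (Alvarez 2004). Egami (2008) reduces impulse control problems to a scalar fixed point equation, which he analyses with concave majorants. Passing between a ratio and a family of affine objectives is the idea behind the fractional programming method of Dinkelbach (1967). Our contribution is to derive the lifetime theory directly from (7).

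Section 2 sets out the model. Section 3 contains the theorems and their proofs, and Section 4 is a summary.

## 2 Formulation and preliminary results

Let $X$ be a regular diffusion on $I=(a,b)$, where $-\infty\le a<b\le\infty$, which is not killed and reaches neither boundary in finite time. This includes all price processes considered by MP. We work on the canonical path space, with shifts $\theta_t$ and the right-continuous natural filtration. Stopping times may be infinite.

Fix a discount rate $r>0$ and an exercise level $x^*\in I$, and let $\tau_z$ be the hitting time of $z$. There are continuous positive functions $\psi$ and $\phi$ on $I$, respectively strictly increasing and strictly decreasing, such that

$$
\mathbb E^x\{e^{-r\tau_z}\}=\begin{cases}\psi(x)/\psi(z),&x\le z,\\ \phi(x)/\phi(z),&x\ge z\end{cases}\tag{1}
$$

(Borodin and Salminen 2002, Chapter II). We normalise them by

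$$\psi(x^*)=\phi(x^*)=1 .$$

As $z\downarrow a$ we have $\tau_z\uparrow\infty$ almost surely, so (1) gives $\phi(a+)=\infty$.

### 2.1 Optimal stopping

For a continuous payoff $g:I\to\mathbb R$, put

$$
J_x(\tau)=\mathbb E^x\{e^{-r\tau}g(X_\tau)\mathbf 1_{\tau<\infty}\},\qquad v(x)=\sup_\tau J_x(\tau),
$$

where the supremum is over stopping times for which the expectation is defined. A stopping time $\tau$ is *optimal* from $x$ if $J_x(\tau)=v(x)<\infty$.

We call $\check x$ the *highest optimal purchase price* if both of the following hold:

- $\tau_{\check x}$ is optimal from every $x\ge\check x$;
- from any initial price in $I$, every optimal $\tau$ satisfies $X_\tau\le\check x$ almost surely on $\{\tau<\infty\}$.

**LEMMA 2.1.** *Let $g$ be continuous and positive somewhere. Put $m=\sup_I g/\phi\in(0,\infty]$ and $S=\{z\in I:g(z)/\phi(z)=m\}$.*

1. *If $z\in S$ and $x\ge z$, then $v(x)=m\phi(x)$ and $\tau_z$ is optimal from $x$.*
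2. *If $m=\limsup_{z\downarrow a}g(z)/\phi(z)$, then $v=m\phi$ on $I$. If in addition $S$ is empty, no stopping time is optimal.*
3. *If $S$ has a greatest element, that element is the highest optimal purchase price.*
4. *If $m<\infty$, then $v$ is finite, strictly positive and continuous.*

*Proof.* For $z<x$ and any stopping time $\tau$, the strong Markov property and (1) give

$$
\phi(x)\ge\phi(z)\,\mathbb E^x\{e^{-r\tau_z}\mathbf 1_{\tau<\tau_z}\}=\mathbb E^x\{e^{-r\tau}\phi(X_\tau)\mathbf 1_{\tau<\tau_z}\}.
$$

Letting $z\downarrow a$, we obtain

$$
\mathbb E^x\{e^{-r\tau}\phi(X_\tau)\mathbf 1_{\tau<\infty}\}\le\phi(x).\tag{2}
$$

Hence $v\le m\phi$, and if $m<\infty$ every $J_x(\tau)$ is defined in $[-\infty,\infty)$. On the other hand, $J_x(\tau_z)=\phi(x)g(z)/\phi(z)$ for $z\le x$. This proves part 1 and the formula in part 2.

Suppose that $S$ is empty and $m<\infty$. Then $g<m\phi$ everywhere, so (2) gives $J_x(\tau)<m\phi(x)$ whenever $\mathbb P^x(\tau<\infty)>0$. For any other $\tau$ we have $J_x(\tau)=0<m\phi(x)$. This completes part 2, since for $m=\infty$ there is no finite value to attain.

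For part 3, let $\check x=\max S$, let $\tau$ be optimal from $x$, and put $\tau'=\inf\{t\ge\tau:X_t\le\check x\}$. By part 1 and the strong Markov property,

$$
0\ge J_x(\tau')-J_x(\tau)=\mathbb E^x\{e^{-r\tau}(m\phi-g)(X_\tau)\mathbf 1_{\tau<\infty,\;X_\tau>\check x}\}.
$$

Since $m\phi>g$ above $\check x$, the event in the indicator is null.

For part 4, the stopping times $\tau_z+\tau\circ\theta_{\tau_z}$ show that $v(x)\ge\mathbb E^x\{e^{-r\tau_z}\}v(z)$ for all $x,z\in I$. Choosing $z$ with $g(z)>0$ gives $v>0$. Using the inequality in both directions gives

$$
\frac{\psi(x)}{\psi(z)}\le\frac{v(x)}{v(z)}\le\frac{\phi(x)}{\phi(z)},\qquad x\le z,
$$

so $v$ is continuous. ∎

### 2.2 The single option problem

By (1), the expected discount factor until exercise is $1\wedge\psi(x)$. Buying energy at the price $x$ and selling the option therefore pays

$$
h(x)=-x+p+K\,(1\wedge\psi(x)).
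$$

The *single option value* $V_c$ is the value function for the payoff $h$. As in MP's formulation, the option is sold at the moment of purchase. Remark 3.7 confirms that nothing is gained by waiting.

From now on we assume MP's sustainability conditions:

- **S1\*:** $\sup_I h>0$.
- **S2\*:** $p+K<x^*$.

Condition S2\* makes $h$ negative on $[x^*,b)$. We also put

$$
L=\limsup_{x\downarrow a}\frac{-x}{\phi(x)} .
$$

In MP the constants $p,K,L$ are written $p_c,K_c,L_c$.

### 2.3 The lifetime problem

Each cycle multiplies the capacity by $A\in(0,1)$. All cash flows are proportional to capacity, so it suffices to value a store of capacity one. If a unit of capacity is worth $\zeta(x)\ge0$ after exercise at the price $x$, then the payoff of a cycle is

$$
\hat h(x,\zeta)=h(x)+A\,(1\wedge\psi(x))\,\zeta(x\vee x^*).\tag{3}
$$

Let $\hat{\mathcal T}\zeta$ be the value function for this payoff. This is MP's normalised stopping operator. The value of at most $n$ options and the *lifetime value* are

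$$
\zeta_n=\hat{\mathcal T}^n\mathbf 0,\qquad \hat V=\lim_{n\to\infty}\zeta_n .\tag{4}
$$

In particular $\zeta_1=V_c$.

## 3 Main results

### 3.1 A weighted average

Define

$$
w=A\Big(1\wedge\frac{\psi}{\phi}\Big),\qquad y=\frac{h}{(1-w)\phi},\qquad y^*=\sup_I y .\tag{5}
$$

Then $0<w\le A$ and $w\phi=A(\phi\wedge\psi)\le A$. The function $y$ is negative on $[x^*,b)$, and

$$
y(z)=\frac{-z+p+K\psi(z)}{\phi(z)-A\psi(z)},\qquad z<x^* .
$$

For $\gamma\ge0$ let $g_\gamma=h+\gamma w\phi$. Write $v_\gamma$, $m(\gamma)$ and $S_\gamma$ for the objects $v$, $m$ and $S$ of Lemma 2.1 with payoff $g_\gamma$. Thus $v_0=V_c$. From (3),

$$
\zeta=\gamma\phi\ \text{ on }[x^*,b)\quad\Longrightarrow\quad \hat h(\cdot,\zeta)=g_\gamma\ \text{ and }\ \hat{\mathcal T}\zeta=v_\gamma\ \text{ on }I.\tag{6}
$$

The definition of $y$ gives the identity on which the proof rests:

$$
\boxed{\ \frac{g_\gamma}{\phi}=(1-w)\,y+w\,\gamma\ }\tag{7}
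$$

Finally, $g_\gamma(x)+x$ is bounded and $\phi(a+)=\infty$, so

$$
\limsup_{x\downarrow a}\frac{g_\gamma(x)}{\phi(x)}=L\le m(\gamma).\tag{8}
$$

**LEMMA 3.1.** *Assume S1\*, S2\* and $L<\infty$. Then $0<y^*<\infty$, and for every $\gamma\in[0,y^*]$,*

$$
0\le y^*-m(\gamma)\le A\,(y^*-\gamma).\tag{9}
$$

*For these $\gamma$, either $S_\gamma$ has a greatest element, which lies strictly below $x^*$, or $S_\gamma$ is empty and $m(\gamma)=L$. In both cases $v_\gamma=m(\gamma)\phi$ on $[x^*,b)$.*

*Proof.* The continuous function $h/\phi$ is positive somewhere, bounded above near $a$, and negative on $[x^*,b)$. Its supremum is therefore positive and finite. Since $1-A\le1-w\le1$, so is $y^*$.

By (7),

$$
y^*-\frac{g_\gamma}{\phi}=(1-w)(y^*-y)+w\,(y^*-\gamma).\tag{10}
$$

The right side lies between $0$ and $(y^*-y)+A(y^*-\gamma)$. Taking the infimum over $I$ proves (9).

It follows that $m(\gamma)\ge(1-A)y^*+A\gamma>A\gamma$. On $[x^*,b)$, however, $g_\gamma/\phi=h/\phi+A\gamma<A\gamma$. So $S_\gamma$, which is closed in $I$, is contained in $(a,x^*)$ and has a greatest element unless it is empty.

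If $S_\gamma$ is empty, a maximising sequence for $g_\gamma/\phi$ eventually lies below $x^*$ and has no limit point in $I$. It therefore tends to $a$, and (8) gives $m(\gamma)=L$. The last assertion follows from parts 1 and 2 of Lemma 2.1. ∎

### 3.2 The three cases of the single option problem

**THEOREM 3.2.** *Assume S1\* and S2\*. Exactly one of the following cases occurs.*

- **(A)** *$L\le h(x)/\phi(x)$ for some $x$. Then $h/\phi$ attains its maximum, and every maximiser $\hat x$ lies strictly below $x^*$. For $x\ge\hat x$ the time $\tau_{\hat x}$ is optimal and $V_c(x)=\phi(x)h(\hat x)/\phi(\hat x)$. There is a greatest maximiser, and it is the highest optimal purchase price.*
- **(B)** *$h(x)/\phi(x)<L<\infty$ for all $x$. Then $V_c=L\phi$ and no stopping time is optimal.*
- **(C)** *$L=\infty$. Then $V_c\equiv\infty$ and no stopping time is optimal.*

*In cases A and B, $V_c$ is continuous.*

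*Proof.* In cases B and C, (8) shows that $m(0)=L$ and $S_0=\emptyset$, so part 2 of Lemma 2.1 applies.

In case A we have $L<\infty$. If $S_0$ were empty, Lemma 3.1 would give $h/\phi<m(0)=L$ everywhere, contrary to assumption. So $S_0$ has a greatest element below $x^*$, and parts 1 and 3 of Lemma 2.1 apply. Part 4 gives continuity in cases A and B. ∎

### 3.3 The lifetime value and its two regimes

**THEOREM 3.3.** *Assume S1\*, S2\* and $L<\infty$.*

1. *The limit $\hat V$ exists. It is finite, strictly positive and continuous, satisfies $\hat{\mathcal T}\hat V=\hat V$, and equals $y^*\phi$ on $[x^*,b)$. Moreover,*
$$
0\le\hat V(x)-\zeta_n(x)\le A^ny^*,\qquad x\in I,\ n\ge1 .
$$
2. *If $y$ attains its supremum, it has a greatest maximiser $\check x$, and $\check x<x^*$. This is the highest optimal purchase price in the problem $\hat{\mathcal T}\hat V$. For $x\ge\check x$ the time $\tau_{\check x}$ is optimal and $\hat V(x)=y^*\phi(x)$. If $y$ does not attain its supremum, that problem has no optimal stopping time.*

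*Proof.* Put $\gamma_0=0$ and $\gamma_{n+1}=m(\gamma_n)$. By (9) and induction,

$$0\le y^*-\gamma_n\le A^ny^* .$$

Suppose that $\zeta_n=\gamma_n\phi$ on $[x^*,b)$, as is true for $n=0$. Then $\zeta_{n+1}=v_{\gamma_n}$ on $I$ by (6), and this equals $\gamma_{n+1}\phi$ on $[x^*,b)$ by Lemma 3.1. These relations therefore hold for all $n$.

The difference of payoffs $g_{y^*}-g_{\gamma_n}=(y^*-\gamma_n)w\phi$ lies between $0$ and $A(y^*-\gamma_n)$. The value functions differ by no more than this, so on $I$ we have

$$
0\le v_{y^*}-\zeta_{n+1}\le A\,(y^*-\gamma_n)\le A^{n+1}y^* .\tag{11}
$$

Thus $\hat V=v_{y^*}$, with the stated rate of convergence.

Taking $\gamma=y^*$ in (9) gives $m(y^*)=y^*$. Hence $\hat V$ is finite, positive and continuous by Lemma 2.1. It equals $y^*\phi$ on $[x^*,b)$ by Lemma 3.1, so (6) gives $\hat{\mathcal T}\hat V=v_{y^*}=\hat V$.

Finally, (10) shows that $S_{y^*}$ is the set of maximisers of $y$. Part 2 now follows from Lemmas 3.1 and 2.1. ∎

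**THEOREM 3.4.** *Assume S1\* and S2\*. Exactly one of the following regimes occurs.*

- **($\alpha$)** *$y(z)>L$ for some $z$. Then $\hat V>V_c$ on $[x^*,b)$. For $\zeta=\zeta_n$ with $n\ge1$, and for $\zeta=\hat V$, the ratio $\hat h(\cdot,\zeta)/\phi$ has a maximiser $\hat x<x^*$, and $\tau_{\hat x}$ is optimal for $\hat{\mathcal T}\zeta(x)$ when $x\ge\hat x$. The function $y$ attains its supremum, so the threshold $\check x$ of Theorem 3.3 exists.*
- **($\beta$)** *$y\le L$ on $I$. Then $\hat V=V_c=L\phi$ on $I$, both values being infinite when $L=\infty$.*

*Case A of Theorem 3.2 always belongs to regime ($\alpha$).*

*Proof.* If $L=\infty$ then $\zeta_1\equiv\infty$, and immediate stopping in (3) gives $\zeta_n\equiv\infty$ for every $n\ge1$. So let $L<\infty$. By (8) and (9),

$$L\le m(0)\le m(y^*)=y^* .$$

In regime ($\beta$) these numbers coincide, and part 2 of Lemma 2.1 gives $V_c=\hat V=L\phi$.

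If $S_0$ contains a point $z$, as it does in case A, then (7) gives $m(0)=(1-w(z))y(z)<y^*$. Thus $y^*>L$ and regime ($\alpha$) holds. If $S_0$ is empty and regime ($\alpha$) holds, then $m(0)=L<y^*$. So throughout regime ($\alpha$) we have $V_c=m(0)\phi<y^*\phi=\hat V$ on $[x^*,b)$.

Now choose $z$ with $y(z)>L$. For $\gamma\ge L$, (7) gives

$$m(\gamma)\ge(1-w(z))\,y(z)+w(z)\,\gamma>L .$$

By (8) this applies to $\gamma=\gamma_n=m(\gamma_{n-1})$ for $n\ge1$, and it applies to $\gamma=y^*$. For these values, Lemma 3.1 shows that $S_\gamma$ is a nonempty subset of $(a,x^*)$. The remaining claims follow from (6), part 1 of Lemma 2.1, and the fact that $S_{y^*}$ is the set of maximisers of $y$. ∎

### 3.4 Construction and verification

In regime ($\alpha$), Theorems 3.3 and 3.4 already contain MP's numerical construction $\hat V(x^*)=\max_{z<x^*}y(z)$. The following remarks recover their verification test, their rate of convergence and the timing of the option sale.

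**REMARK 3.5.** Suppose that $\gamma>0$, and that the maximum of $g_\gamma/\phi$ over $(a,x^*)$ equals $\gamma$ and is attained at $\hat x$. This is the system in MP's Lemma 3.15. Then $L\le\gamma<\infty$ by (8). By (7) we have $g_\gamma/\phi-\gamma=(1-w)(y-\gamma)$, so $y\le\gamma$ on $(a,x^*)$ with equality at $\hat x$. Since $y<0$ elsewhere, $\gamma=y^*=\hat V(x^*)$ and $\hat x$ is an optimal threshold.

**REMARK 3.6.** When $\check x$ exists, evaluating (10) there gives $y^*-m(\gamma)\le w(\check x)(y^*-\gamma)$. Then (11) yields

$$
\|\hat V-\zeta_n\|_\infty\le A\,y^*\Big(A\,\frac{\psi(\check x)}{\phi(\check x)}\Big)^{n-1},\qquad n\ge1 .
$$

Since $\phi(\check x)>1$, this ratio is smaller than the constant $A\psi(\check x)$ supplied by MP's Lemma A.1.

**REMARK 3.7.** In each problem above with finite value, selling the option at the price $x$ with the store already charged is worth

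$$g_\gamma(x)+x=p+K(1\wedge\psi(x))+A\gamma\,(\phi\wedge\psi)(x).$$

Inequality (2) also holds for the constant $1$ and, by the symmetric argument, for $\psi$. It is preserved by minima and by nonnegative linear combinations. It therefore holds for the displayed function, so an immediate sale is optimal.

## 4 Summary

Under the two sustainability conditions, and when $L<\infty$, every iterate of the lifetime problem is a multiple of $\phi$ above the exercise level. One further cycle replaces the multiple $\gamma$ by the supremum of a weighted average of $y$ and $\gamma$, in which $\gamma$ has weight at most $A<1$. The multiples therefore converge geometrically to $\sup y$, and the value functions converge uniformly. Repeated trading adds value exactly when $\sup y>L$.

## Appendix A. Note on case C

When $L=\infty$, there is always a stopping time with expected payoff $+\infty$. The non-existence statement in case C is therefore true only if optimality requires a finite value. This observation is not used in the proofs above.

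Fix $z<x<u_1<u_2<\cdots$ in $I$. The events

$$B_n=\{\tau_{u_n}<\tau_z<\tau_{u_{n+1}}\}\cap\{X_0=x\}$$

are disjoint and are determined at time $\tau_z$. Each has positive $\mathbb P^x$-probability, because a regular diffusion started inside a compact interval can leave it through either end. Thus $\beta_n=\mathbb E^x\{e^{-r\tau_z}\mathbf 1_{B_n}\}>0$.

Since $L=\infty$, (8) allows us to choose $z_n<z$ with

$$\beta_n\,\phi(z)\,\frac{h(z_n)}{\phi(z_n)}\ge1 .$$

Let $\tau=\tau_{z_n}$ on $B_n$, and let $\tau=\infty$ outside $\bigcup_nB_n$. This is a stopping time because $\tau_{z_n}\ge\tau_z$ on $B_n$. Its payoff is nonnegative, and by the strong Markov property each $B_n$ contributes at least $1$ to the expectation. Hence $J_x(\tau)=+\infty$ for the payoff $h$.
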